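# Sequential constraint-free methods beyond a scalar state: tight bounds for coupled storages

Claude

*Autonomous unpublished manuscript*

Abstract— **The SCOP algorithm finds the first arc of an optimal trajectory with one bounded state by solving constraint-free subproblems. We determine how many such subproblems a deterministic method needs when there are $d\ge2$ states. The states are storages ($\dot z=u$), one with bounds $\pm1$ and the others with bounds $\pm w$, $w\le1$. The cost is strongly convex and independent of the state, its conjugate has bounded derivatives of orders $2$ and $r+1$, and the demand and optimal co-state are bounded. To compute the initial co-state of the first storage within $\varepsilon$, the worst-case number of subproblems has the exact order $\min\{\varepsilon^{-(d-1)/r},w^{-1}\varepsilon^{-1/r}\}$. For the whole co-state in $L^2$, $d-1$ is replaced by $d$. Hence, for small $w$, aiming at the first arc saves exactly one dimension. A second state already excludes a uniform geometric rate, even for randomized methods and even if its bounds are never active.**

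## I. INTRODUCTION

Bounds on the state are usually handled either by dynamic programming, which requires a grid, or by multiple shooting, which requires a guess of the active constraints. The SCOP algorithm of Rousseau, Tran and Sinoquet [1] needs neither. It drops the bounds, pins the state at the worst violation, and repeats on the shorter interval. Convergence to the first arc is proved in [1] for two models. For one of them the iteration is the Babylonian square-root rule, which converges quadratically. The scope of the approach is left open there.

Much is now known for a scalar state. Splitting at the worst violation was justified for vehicle models in [2] and for discrete-time storage in [3]; see also [4]. Cruise et al. [5] decide whether a trial co-state is too high or too low from the bound it violates first, which makes bisection possible. The vehicle recursion of [1] is a Newton–Dinkelbach iteration, and minimax rates for scalar equations of that type are given in [6].

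For several storages there are results on multipliers and forecast horizons ([7], [8]), exact dynamic programming [9], and splitting methods that modify the cost [10]. We know of no earlier lower bound, or tight upper bound, for methods that keep the cost and move only the endpoints, as SCOP does.

We prove matching bounds for such methods, for strongly convex storage problems in every dimension $d\ge2$. The lower bound holds because the initial co-state of one storage encodes an integral along the co-state path of the others. The upper bound rests on a confinement property. Going backwards in time, the discrepancy between two solutions contracts from one interval to the next, and on each interval the co-state stays near a coordinate hyperplane.

Counting calls to a relaxed solver is in the spirit of [11]. We borrow Bakhvalov's bump functions [12], the use of an instance consistent with the data [13], norming sets [14], and Widman's hole-filling argument [15]. Exponential decay of sensitivity is known in optimal control under second-order and controllability conditions [16]. Our new ingredient is the link between decay and confinement.

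## II. DESCRIPTION OF THE MODEL

### A. Statement of the problem

Fix integers $d\ge2$, $r\ge1$ and reals $\kappa>1$, $0<w\le1$. We study

$$(\mathscr P)\qquad \min_{u(\cdot)}\int_0^1L(u(s),s)\,ds \tag{1}$$

subject to

$$\dot z=u,\qquad z(0)=z(1)=0,\qquad |z_i(s)|\le w_i\quad(1\le i\le d), \tag{2}$$

where $w_1=1$ and $w_2=\dots=w_d=w$. We call $z_1$ the *battery* and the other coordinates the *buffers*. The vehicle model of [1] is a scalar problem of this kind: with the battery flow as control, its cost is $(u+\alpha(s))^2$, where $\alpha$ is the demand.

The function $L(\cdot,s)$ is convex, and we set

$$G(x,s)=\max_u\{x\cdot u-L(u,s)\},\qquad v(x,s)=\nabla_xG(x,s).$$

An *extremal* is a pair $(z,p)$, with $z$ Lipschitz and feasible and $p$ right-continuous of bounded variation, such that $\dot z=v(p(s),s)$ a.e. and, for each $i$,

$$(dp_i)^+\text{ is carried by }\{z_i=w_i\},\qquad (dp_i)^-\text{ is carried by }\{z_i=-w_i\}. \tag{3}$$

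These are Pontryagin's conditions [17], with co-state $-p$. We call $p$ the *price*. An extremal is optimal, since every feasible $y$ satisfies

$$\int_0^1[L(\dot y,s)-L(\dot z,s)]\,ds\ge\int_0^1p\cdot(\dot y-\dot z)\,ds=\int(z-y)\cdot dp\ge0.$$

Let $\mathscr C$ be the class of instances with the following properties.

**(A1)** $G$ is Borel in $s$ and $C^{r+1}$ in $x$, $G(0,\cdot)$ is bounded, and for all $x,s,i$,

$$\kappa^{-1}I\le D_x^2G\le\kappa I,\qquad \|D_x^{r+1}G\|\le\kappa,\qquad |v_i(0,s)|\le25.$$

**(A2)** There is an extremal whose price takes its values in $B=[-1,1]^d$.

The constant 25 leaves the storages enough speed to reach their bounds in our examples. The extremal is unique by Lemma 3.1 below, and it satisfies $|\dot z_i|\le M:=25+\kappa\sqrt d$.

### B. Constraint-free methods

For $0\le a<b\le1$ and $Z\in\mathbb R^d$, consider the subproblem

$$(\mathscr Q)[a,b,Z]\qquad \min\int_a^bL(\dot z,s)\,ds\quad\text{subject to}\quad z(b)-z(a)=Z.$$

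Its solution is $\dot z=v(x,\cdot)$, where the constant price $x$ solves

$$\int_a^bv(x,s)\,ds=Z. \tag{4}$$

The left side is the gradient of a strongly convex function, so $x$ exists and is unique.

A *query* is either such a subproblem or a single shot, in which $x$ is named directly. The *answer* consists of $x$ and of the functions $v(x,\cdot)$ and $G(x,\cdot)$ on all of $[0,1]$. It determines the optimal trajectory and cost of the subproblem.

A *method* knows $d,r,\kappa,w$ and learns about $L$ only through adaptive queries. Other computation is free. SCOP has this form, with $a=0$, and so do the variants that pin elsewhere, recurse on both sides, or extrapolate from past answers. Methods that add a penalty or a time-dependent multiplier to $L$ are outside the model.

### C. Main result

Let $\lambda=p_1(0)$. In the vehicle application, this number sets the equivalence factor between fuel and battery energy [1].

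Let $s^*$ be the first time by which every coordinate of $z$ has touched a bound, with $s^*=1$ if some coordinate never does. The interval $[0,s^*]$ is the analogue of the arc computed by SCOP.

Denote by $N_\lambda(\varepsilon)$, $N_{\rm arc}(\varepsilon)$ and $N_{\rm all}(\varepsilon)$ the least worst-case numbers of queries with which a deterministic method achieves error at most $\varepsilon$ on all of $\mathscr C$ for, respectively, $\lambda$, $p$ in $L^2(0,s^*)$, and $p$ in $L^2(0,1)$.

*Theorem 2.1:* For $d\ge2$, $0<w\le1$ and $0<\varepsilon\le\varepsilon_0$,

$$N_\lambda(\varepsilon)\asymp N_{\rm arc}(\varepsilon)\asymp\min\{\varepsilon^{-(d-1)/r},\,w^{-1}\varepsilon^{-1/r}\}, \tag{5a}$$

$$N_{\rm all}(\varepsilon)\asymp\min\{\varepsilon^{-d/r},\,w^{-1}\varepsilon^{-1/r}\}. \tag{5b}$$

The number $\varepsilon_0>0$ and the implied constants depend only on $d,r,\kappa$. The upper bounds use only the subproblems $(\mathscr Q)[0,1,Z]$.

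Throughout, constants written $C,C_0,C_1,c_0$ also depend only on $d,r,\kappa$.

The battery cannot reach a bound before time $1/M$. Hence $s^*\ge1/M$ and $p_1=\lambda$ on $[0,1/M)$. Averaging an approximation of $p_1$ over this interval gives

$$N_\lambda(\sqrt M\,\varepsilon)\le N_{\rm arc}(\varepsilon)\le N_{\rm all}(\varepsilon). \tag{6}$$

Theorem 2.1 follows from (6), Theorem 4.1, Proposition 4.1 and Theorem 5.1.

## III. COMPARISON OF TWO EXTREMALS

Take two instances in $\mathscr C$, with fields $v,\tilde v$ and extremals $(z,p)$, $(\tilde z,q)$. Put

$$y=z-\tilde z,\qquad \pi=p-q,\qquad \rho(s)=v(p(s),s)-\tilde v(p(s),s),$$

$$E(t)=\int_0^t|\pi|^2ds,\qquad R(t)=\int_0^t|\rho|^2ds,\qquad \theta=\frac{3\kappa^2}{1+3\kappa^2}.$$

*Lemma 3.1:* We have $E(1)\le\kappa^2R(1)$. Moreover, if $0\le a\le b\le1$ and every coordinate $y_i$ has a zero in $[a,b]$, then

$$E(a)\le\theta E(b)+\kappa^2R(b). \tag{7}$$

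*Proof:* **Energy inequality.** Since $\dot y=\tilde v(p,s)-\tilde v(q,s)+\rho$, assumption (A1) gives

$$|\dot y|\le\kappa|\pi|+|\rho|,\qquad \pi\cdot\dot y\ge\frac{|\pi|^2}{\kappa}-|\pi||\rho|\ge\frac{|\pi|^2}{2\kappa}-\frac\kappa2|\rho|^2. \tag{8}$$

By (3) and feasibility, the measures $y_i\,dp_i$ and $-y_i\,dq_i$ are nonnegative. As $y(0)=0$, integration by parts yields $\pi(s)\cdot y(s)\ge\int_0^s\pi\cdot\dot y$. Therefore

$$E(s)\le2\kappa\,\pi(s)\cdot y(s)+\kappa^2R(s). \tag{9}$$

At a time where $y$ vanishes, this reads $E\le\kappa^2R$. That proves the first claim, and also (7) when $a=b$.

**Hole filling.** Let $a<b$, and let $\|\cdot\|$ be the norm of $L^2(a,b)$. Each $y_i$ vanishes somewhere in $[a,b]$, so $|y|\le\sqrt{b-a}\,\|\dot y\|$ on this interval. Averaging (9) over $[a,b]$ and using (8), we get

$$E(a)\le2\kappa\|\pi\|\big(\kappa\|\pi\|+\|\rho\|\big)+\kappa^2R(b)\le3\kappa^2\big(E(b)-E(a)\big)+(1+\kappa^2)R(b).$$

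Solving for $E(a)$ gives (7). ■

A *slice* is a set $\{x\in B:x_i=c\}$ with $|c|\le1$. Let $\mathscr H_m$ be the family of unions of $m$ slices, repetitions being allowed.

*Proposition 3.1:* For every $t\in[0,1]$ and every integer $j\ge1$, there exist $t'\in[0,t]$ and $H\in\mathscr H_j$ such that

$$E(t')\le\theta^jE(t)+\frac{\kappa^2}{1-\theta}R(t), \tag{10a}$$

$$\operatorname{dist}(p(s),H)\le|\pi(s)|\qquad\text{for }t'<s\le t. \tag{10b}$$

*Proof:* **Decay.** Set $b_0=t$ and

$$b_{l+1}=\min_i\,\max\{s\le b_l:y_i(s)=0\}.$$

This is well defined because $y$ is continuous and $y(0)=0$. Every $y_i$ has a zero in $[b_{l+1},b_l]$. Applying (7) $j$ times gives (10a) with $t'=b_j$.

**Confinement.** Suppose that $I=(b_{l+1},b_l]$ is nonempty, and let $i$ attain the minimum defining $b_{l+1}$. Then $y_i$ has no zero in $I$. Assume $y_i>0$ there, the other case being symmetric.

On $I$ we have $z_i>-w_i$ and $\tilde z_i<w_i$. By (3), $p_i$ is nondecreasing and $q_i$ is nonincreasing on $I$. Let $J(s)$ be the closed interval with endpoints $p_i(s)$ and $q_i(s)$. For $s<s'$ in $I$,

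$$\min J(s)\le p_i(s)\le p_i(s')\le\max J(s'),$$

$$\min J(s')\le q_i(s')\le q_i(s)\le\max J(s).$$

So $c=\sup_{s\in I}\min J(s)$ belongs to every $J(s)$. Hence $|c|\le1$ and $|p_i(s)-c|\le|\pi_i(s)|$ on $I$. Taking one slice $\{x_i=c\}$ for each $l<j$, chosen arbitrarily when $I$ is empty, proves (10b). ■

No assumption on the number or regularity of the contacts has been used.

## IV. AN ALGORITHM THAT SAVES ONE DIMENSION

Fix once and for all an integer $j\ge1$ and a real $\eta>0$ such that

$$\theta^j\le\frac18,\qquad \frac{25\kappa^2\eta^2}{1-\theta}\le\frac18. \tag{11}$$

Let $\delta_k=2^{1-k}\sqrt d$. The true instance has field $v$ and price $p$. An instance of $\mathscr C$ is *consistent* if it gives the same answers to all queries made so far.

### A. Probing near a set

*Lemma 4.1:* Let $1\le\nu\le d$, $m\ge1$ and $0<\delta\le\delta_0$. Let $H\subset B$ be a given nonempty set that can be covered by at most $mh^{-\nu}$ balls of radius $h$, for every $h\in(0,2]$. There is a procedure $\mathrm{Probe}(H,\delta)$, using at most $Cm\delta^{-\nu/r}$ subproblems $(\mathscr Q)[0,1,Z]$, after which the field $\tilde v$ of every consistent instance satisfies

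$$|v(x,s)-\tilde v(x,s)|\le\eta\big(\delta+\operatorname{dist}(x,H)\big)\qquad(x\in B,\ 0\le s\le1). \tag{12}$$

*Proof:* Call a dyadic subcube $K$ of $B$, of side $h$, *sampled* if each of its points is within $\sigma h$ of a returned price. The constant $\sigma\le1/2$ is fixed in the first step.

**Accuracy on a sampled cube.** Fix $s$. The function $g=v(\cdot,s)-\tilde v(\cdot,s)$ vanishes at all returned prices, and $\|D^rg\|\le2\kappa$. Let $P$ be its Taylor polynomial of degree $r-1$ at the center of $K$. On the concentric cube of side $2h$,

$$|g-P|\le Ch^r,\qquad \|DP\|\le C_0h^{-1}\max_K|P|.$$

The second bound, with $C_0\ge1$, follows from scaling and the equivalence of norms on polynomials of degree less than $r$. Comparing each point of $K$ with a nearby returned price gives

$$\max_K|P|\le Ch^r+C_0\sigma\max_K|P|.$$

With $\sigma=1/(2C_0)$, we conclude that $|g|\le C_1h^r$ on $K$.

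**Cost of sampling.** The subproblem $(\mathscr Q)[0,1,Z]$ returns $V^{-1}(Z)$, where $V(x)=\int_0^1v(x,s)\,ds$. Both $V$ and $V^{-1}$ are $\kappa$-Lipschitz. Suppose that $V(K)$ lies in a known ball of radius $Ch$. Letting $Z$ run through a $(\sigma h/\kappa)$-net of that ball samples $K$ with a bounded number of queries.

Such a ball is known for $K=B$, by (A1). It is also known when the parent of $K$ is sampled. Indeed, some returned price $x_0$ is then within $h$ of the center of $K$, and $V(K)$ lies within $\kappa(1+\sqrt d)h$ of the known point $V(x_0)$.

**Subdivision.** Start by sampling $B$. Whenever a sampled cube satisfies

$$C_1h^r>\eta\big(\delta+\operatorname{dist}(K,H)\big),$$

split it and sample its $2^d$ children. The cubes that are not split cover $B$, and (12) holds on each of them.

A split cube has $h>(\eta\delta/C_1)^{1/r}$ and $\operatorname{dist}(K,H)<C_1h^r/\eta\le Ch$. By the covering hypothesis, at most $Cmh^{-\nu}$ cubes of side $h$ are split. Summing over the dyadic values of $h$ gives the stated cost. ■

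### B. The first arc

For a price $q$, define

$$D_m(q,t)=\min_{H\in\mathscr H_m}\|\operatorname{dist}(q,H)\|_{L^2(0,t)},$$

$$T_m(q,\delta)=\max\{t\in[0,1]:D_m(q,t)\le\delta\}.$$

The minimum exists by compactness. The function $D_m(q,\cdot)$ is continuous, nondecreasing, and zero at $0$. In particular, if $T=T_m(q,\delta)<1$, then $D_m(q,T)=\delta$.

---

Algorithm 1. Refinement along slices

---

data: the least $n$ with $\delta_n\le\varepsilon$, and $m_k=1+j(n-k)$;

**for** $k=0,\dots,n-1$ **do**

- Choose a consistent instance, with price $q_k$
- Set $\tau_k=T_{m_k}(q_k,3\delta_k)$
- Choose $H_k\in\mathscr H_{m_k}$ attaining $D_{m_k}(q_k,\tau_k)$
- Run $\mathrm{Probe}(H_k,\delta_k)$

**end**

**return** the price $q_n$ of a consistent instance

---

All choices are made by fixed rules. A consistent instance always exists, namely the true one.

*Theorem 4.1:* For $0<\varepsilon\le1$ and every instance in $\mathscr C$, Algorithm 1 makes at most $C\varepsilon^{-(d-1)/r}$ queries, and $\|p-q_n\|_{L^2(0,s^*)}\le\varepsilon$.

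*Proof:* Put $t_k=T_{m_k}(p,2\delta_k)$. These times are not known to the algorithm. We prove by induction that, after $k$ passes through the loop, the price $q$ of every consistent instance satisfies

$$\|p-q\|_{L^2(0,t_k)}\le\delta_k. \tag{13}$$

For $k=0$ this holds because $\delta_0$ is the diameter of $B$. Assume it for some $k<n$.

**Residual.** Applying (13) to $q_k$ gives $D_{m_k}(q_k,t_k)\le3\delta_k$, so $\tau_k\ge t_k$. A second use of (13) then gives

$$\|\operatorname{dist}(p,H_k)\|_{L^2(0,t_k)}\le4\delta_k.$$

Take any instance that is consistent after $\mathrm{Probe}(H_k,\delta_k)$, and compare it with the true one in the notation of Section III. It was also consistent before the probe. Hence (13) and (12) yield

$$E(t_k)\le\delta_k^2,\qquad R(t_k)\le25\eta^2\delta_k^2. \tag{14}$$

**Case 1: $t_k=1$.** Lemma 3.1 and (11) give $E(1)\le\delta_k^2/8\le\delta_{k+1}^2$, as required.

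**Case 2: $t_k<1$.** Let $t'$ and $H$ be given by Proposition 3.1 with $t=t_k$. By (10a), (11) and (14),

$$E(t')\le\tfrac18\delta_k^2+\tfrac18\delta_k^2=\delta_{k+1}^2.$$

It remains to check that $t_{k+1}\le t'$. The union of $H$ with a set attaining $D_{m_{k+1}}(p,t')$ belongs to $\mathscr H_{m_k}$, since $m_k=m_{k+1}+j$. By (10b),

$$4\delta_k^2=D_{m_k}(p,t_k)^2\le D_{m_{k+1}}(p,t')^2+E(t_k).$$

Thus $D_{m_{k+1}}(p,t')\ge\sqrt3\,\delta_k>2\delta_{k+1}$, which forces $t_{k+1}<t'$. The induction is complete.

**Accuracy.** Some coordinate of $z$ has no contact in $[0,s^*)$. Its price is constant there by (3), so $D_1(p,s^*)=0$ and $t_n\ge s^*$. The error bound follows from (13).

**Cost.** Lemma 4.1 applies to $H_k$ with $\nu=d-1$ and $m=Cm_k$. The total number of queries is at most

$$C\delta_n^{-(d-1)/r}\sum_{l\ge1}(1+jl)\,2^{-l(d-1)/r}.$$

The series converges because $d\ge2$, and $\delta_n>\varepsilon/2$. ■

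The last instance chosen also supplies a feasible trajectory. By (8) and (14), its control is within $C\varepsilon$ of the optimal control in $L^2(0,s^*)$.

### C. The whole horizon

*Proposition 4.1:* For $0<\varepsilon\le1$,

$$N_{\rm all}(\varepsilon)\le C\min\{\varepsilon^{-d/r},w^{-1}\varepsilon^{-1/r}\}.$$

*Proof:* For the first bound, run $\mathrm{Probe}(B,\varepsilon)$ with $\nu=d$ and return the price of a consistent instance. By Lemma 3.1, the error is at most $\kappa\eta\varepsilon\le\varepsilon$.

For the second bound, note that no coordinate can touch both of its bounds in a closed interval of length at most $w/M$. By (3), each coordinate of the price is monotone on such an interval. The price of any instance in $\mathscr C$ therefore has total variation at most $2d\lceil M/w\rceil$. Its range is covered by $Cw^{-1}h^{-1}$ balls of radius $h$, for $h\le2$.

Run Algorithm 1 with $H_k$ replaced by the range of $q_k$. If $\|p-q_k\|_{L^2(0,1)}\le\delta_k$, then (12) gives $R(1)\le4\eta^2\delta_k^2$ after the probe. Lemma 3.1 and (11) then give $\|p-q_{k+1}\|_{L^2(0,1)}\le\delta_{k+1}$. By Lemma 4.1 with $\nu=1$, the cost is at most $\sum_{k<n}Cw^{-1}\delta_k^{-1/r}\le Cw^{-1}\varepsilon^{-1/r}$. ■

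## V. ANALYSIS FOR A BATTERY WITH CYCLING BUFFERS

### A. Two families of instances

Let $k\ge1$ and $1\le\ell\le1/w$ be integers. Put $h=1/(2k)$ and $\Gamma=\{h,3h,\dots,1-h\}$. A *row* is a set of $k$ points whose second coordinate runs through $\Gamma$ and whose other coordinates are fixed. We select $\ell$ distinct rows in one of two ways.

1) In the *flat* family, the rows lie in $\{0\}\times\Gamma^{d-1}$. This requires $\ell\le k^{d-2}$.

2) In the *full* family, the rows lie in $\Gamma^d$ and are listed by nondecreasing first coordinate. This requires $\ell\le k^{d-1}$.

Let $X$ be the union of the rows, and $n=k\ell$ its cardinality. The open balls of radius $h$ centered on $X$ are disjoint, and they miss the hyperplanes $x_2=0$ and $x_2=1$.

We now build a trajectory $\xi$ and a price $\gamma$ that visits $X$. Divide $[1/3,2/3)$ into $\ell$ equal slots, one per row. Divide each slot into four equal phases. All these intervals are closed on the left and open on the right.

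In the flat family, set $\xi_1=\gamma_1=0$. In the full family, set $\xi_1(s)=\min\{3s,1,3-3s\}$ and let $\gamma_1$ be the first coordinate of the current row, extended without jumps before the first slot and after the last.

For $i\ge2$, set $\xi_i=\gamma_i=0$ outside the slots. Within a slot, proceed as follows.

1) $\xi_i$ rises linearly from $0$ to $w$, and $\gamma_i=0$.

2) $\xi_i=w$, and $\gamma$ visits the points of the row in increasing order, staying for a time $1/(12n)$ at each.

3) $\xi_i$ falls linearly to $-w$, while $\gamma_2=1$ and $\gamma_3,\dots,\gamma_d$ keep their values.

4) $\xi_i$ returns linearly to $0$, and $\gamma_i=0$.

Every upward jump of $\gamma_i$ occurs where $\xi_i=w_i$, and every downward jump where $\xi_i=-w_i$. Also $|\dot\xi_i|\le24$, because $w\ell\le1$. Define the demand $\alpha=\gamma-\dot\xi$, so that $|\alpha_i|\le25$. Then $(\xi,\gamma)$ is the extremal for the cost $\frac12|u+\alpha(s)|^2$.

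Next we perturb this cost. Fix a smooth function $\beta$ with values in $[0,1]$, compactly supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. Let $\mathbf e$ be the first unit vector in the flat family and the second in the full family. Put

$$G(x,s)=\tfrac12|x|^2-\alpha(s)\cdot x+\varphi(x), \tag{15a}$$

$$\varphi(x)=\sum_{c\in X}a_c\,\mathbf e\cdot(x-c)\,\beta\Big(\frac{x-c}h\Big),\qquad |a_c|\le A:=c_0h^r. \tag{15b}$$

*Lemma 5.1:* If $c_0\in(0,1/2]$ is small enough, every instance (15) belongs to $\mathscr C$. Its price is as follows.

1) In the flat family, $p=\gamma+\lambda\mathbf e$, where

$$\lambda=-\frac1{12n}\sum_{c\in X}a_c. \tag{16}$$

The battery never touches its bounds.

2) In the full family, $p=c-a_c\mathbf e$ during the visit of $c$, and $p=\gamma$ at all other times.

*Proof:* The terms of (15b) have disjoint supports, so $\|D^2\varphi\|\le Cc_0h^{r-1}$ and $\|D^{r+1}\varphi\|\le Cc_0$. Choose $c_0$ with $Cc_0\le1-1/\kappa$. Since $v(0,s)=-\alpha(s)$, (A1) holds.

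If $|x-c|\le h/2$, then $v(x,s)=x-\alpha(s)+a_c\mathbf e$. If $x_2\in\{0,1\}$, then $v(x,s)=x-\alpha(s)$. As $A\le h/2$, the proposed prices lie in $B$ and always fall under one of these two cases.

**Case 1.** We get $v(p,s)=\dot\xi+(\lambda+a_c)\mathbf e$ during the visit of $c$, and $v(p,s)=\dot\xi+\lambda\mathbf e$ otherwise. The buffers follow $\xi$ with unchanged prices. The battery has a constant price, satisfies $|z_1|\le2A<1$, and returns to $0$ by (16). So (2) and (3) hold.

**Case 2.** We get $v(p,s)=\dot\xi$ almost everywhere. Only the second coordinate of the price has changed, and its jumps keep their signs because $|a_c|\le h/2$. So $(\xi,p)$ is an extremal. ■

### B. Deterministic methods

*Theorem 5.1:* For $0<\varepsilon\le\varepsilon_0$,

$$N_\lambda(\varepsilon)\ge C^{-1}\min\{\varepsilon^{-(d-1)/r},w^{-1}\varepsilon^{-1/r}\},$$

$$N_{\rm all}(\varepsilon)\ge C^{-1}\min\{\varepsilon^{-d/r},w^{-1}\varepsilon^{-1/r}\}.$$

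*Proof:* Take either family, and run a method with at most $n/2$ queries on the instance $\varphi=0$. At least $n/2$ of the balls contain no returned price. Define a second instance by $a_c=A$ for those balls and $a_c=0$ for the others.

At every returned price, the two instances have the same $G$ and $v$. By uniqueness in (4) and induction on the queries, the method receives the same answers on both. It therefore produces the same output.

In the flat family, the two values of $\lambda$ differ by at least $A/24$. In the full family, the two prices differ by at least $A/\sqrt{24}$ in $L^2(0,1)$. In either case, accuracy $\varepsilon<A/48$ requires more than $k\ell/2$ queries.

Let $k$ be the largest integer with $c_0(2k)^{-r}>48\varepsilon$. For small $\varepsilon_0$, we have $k\ge1$ and $k\asymp\varepsilon^{-1/r}$. The choice $\ell=\min\{k^{d-2},\lfloor1/w\rfloor\}$ in the flat family proves the first bound. The choice $\ell=\min\{k^{d-1},\lfloor1/w\rfloor\}$ in the full family proves the second. ■

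This completes the proof of Theorem 2.1. The two instances have the same demand, so knowing the driving cycle in advance does not help.

### C. Randomized methods

*Proposition 5.1:* Consider a randomized method that makes at most $N\ge1$ queries. On some instance of $\mathscr C$ whose battery bounds are never active, its root-mean-square error for $\lambda$ is at least $C^{-1}N^{-r-1/2}$. If $w\le2^{-d}/N$, this improves to $C^{-1}N^{-r/(d-1)-1/2}$.

*Proof:* Use the flat family with $n\ge2N$, and draw the $a_c$ independently and uniformly from $\{-A,A\}$. Equation (4) becomes

$$x+\nabla\varphi(x)=x^0:=\frac1{b-a}\Big(Z+\int_a^b\alpha\,ds\Big).$$

If only one term of (15b) is kept, the left side is a bijection of $\mathbb R^d$ that fixes every point outside the corresponding ball. It thus maps that ball onto itself. Consequently, for the complete sum, either $x^0$ lies in no ball and $x=x^0$, or $x$ lies in the same ball as $x^0$.

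Each answer therefore depends on at most one coefficient, whose index is determined by the query. The same is true of a single shot.

Fix the random seed of the method, and reveal that coefficient at each query. At the end, at least $n/2$ coefficients remain independent and uniform. By (16), the conditional variance of $\lambda$ is at least $A^2/(288n)$. Averaging over the seed and the coefficients, we find an instance with mean-square error at least $A^2/(288n)$.

For the first bound, take $k=2N$ and $\ell=1$. For the second, take $k=\lceil(2N)^{1/(d-1)}\rceil$ and $\ell=k^{d-2}$, so that $\ell\le n\le2^dN\le1/w$. ■

## VI. ANALYSIS FOR A SMOOTH TWO-STATE VEHICLE

The demands of Section V are discontinuous, and the buffers may be small. Neither feature is needed to exclude a geometric rate.

*Proposition 6.1:* Let $d=2$ and $w=1$. Every deterministic method with at most $N\ge1$ queries has error at least $C^{-1}N^{-r}$ for $\lambda$ on some instance of $\mathscr C$ such that $G$ is $C^\infty$ in $(x,s)$, the battery never touches its bounds, and the buffer has exactly one boundary arc.

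*Proof:* Fix smooth functions $\xi,\gamma:[0,1]\to[0,1]$ with derivatives bounded by $6$, as follows. The function $\xi$ vanishes at $0$ and $1$, and equals $1$ exactly on $[1/3,2/3]$. The function $\gamma$ is nondecreasing, equals $0$ on $[0,1/3]$, and equals $1$ on $[2/3,1]$.

Use (15) with $k=2N$, $X=\{0\}\times\Gamma$, $\mathbf e=(1,0)$ and the demand

$$\alpha=(\mu,\ \gamma-\dot\xi),\qquad \mu=A/24.$$

Assumption (A1) holds as in Lemma 5.1. For $\varphi=0$, the extremal is $z=(0,\xi)$, $p=(\mu,\gamma)$, so $\lambda=\mu$.

Run the method on this instance. Let $U\subset X$ index the balls containing no returned price, so that $|U|\ge N$. Put

$$\psi(s)=\sum_{c\in U}\beta\Big(\frac{(0,\gamma(s))-c}{h}\Big),\qquad \Omega=\int_0^1\psi\,ds.$$

The point $(0,\gamma(s))$ spends a time at least $h/6$ within $h/2$ of each $c$. Hence $\Omega\ge Nh/6=1/24$. We may therefore take $a_c=\mu/\Omega\le A$ on $U$ and $a_c=0$ elsewhere. The answers are unchanged.

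On the line $x_1=0$ we have $\partial_2\varphi=0$, so the new field satisfies

$$v\big((0,\gamma(s)),s\big)=\big(\mu\psi(s)/\Omega-\mu,\ \dot\xi(s)\big).$$

Its first component has integral zero and modulus at most $A<1$. Thus $p=(0,\gamma)$ is the price of the new instance, and $\lambda=0$. On one of the two instances, the error is at least $\mu/2=c_0(4N)^{-r}/48$. ■

## VII. CONCLUSIONS AND FUTURE WORKS

The scalar hypothesis in [1] is essential to the speed of SCOP. Under (A1)–(A2), two states already require of the order of $\varepsilon^{-1/r}$ subproblems in the worst case, whatever deterministic rule selects them. The same order holds for every $d\ge2$ when $w$ is fixed.

Uniformly over the capacities, the first arc costs $\varepsilon^{-(d-1)/r}$ and the whole price costs $\varepsilon^{-d/r}$. This gain of one dimension is what remains, for a vector state, of the advantage of aiming at the first arc.

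Three questions remain open. Algorithm 1 is optimal in its number of subproblems, but we have not bounded the work needed to select a consistent instance. Proposition 5.1 has no matching upper bound. Finally, our upper bounds do not cover costs or dynamics that depend on the state.

## REFERENCES

[1] G. Rousseau, Q. H. Tran and D. Sinoquet, SCOP: a Sequential Constraint-free Optimal control Problem algorithm, *Chinese Control and Decision Conference*, 2008.

[2] T. van Keulen, J. Gillot, B. de Jager and M. Steinbuch, Solution for state constrained optimal control problems applied to power split control for hybrid vehicles, *Automatica*, 50, 2014.

[3] T. van der Klauw, M. E. T. Gerards and J. L. Hurink, Resource allocation problems in decentralized energy management, *OR Spectrum*, 39, 2017.

[4] M. H. H. Schoot Uiterkamp, J. L. Hurink and M. E. T. Gerards, A fast algorithm for quadratic resource allocation problems with nested constraints, arXiv:2009.03880.

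[5] J. Cruise, L. Flatley, R. Gibbens and S. Zachary, Optimal control of storage incorporating market impact and with energy applications, arXiv:1406.3653.

[6] J. Wang, H. Chen and Y. Xia, Minimax-optimal root finding for monotone concave functions, arXiv:2612.46638.

[7] M. F. Anjos, J. R. Cruise and A. Solà Vilalta, Control of two energy storage units with market impact: Lagrangian approach and horizons, arXiv:2003.05715.

[8] E. Prat, R. M. Lusby, J. M. Morales, S. Pineda and P. Pinson, How long is long enough? Finite-horizon approximation of energy storage scheduling problems, arXiv:2411.17463.

[9] R. Girard, Exact value functions and sensitivities for energy storage by fast Legendre transforms, arXiv:2610.31213.

[10] S. East and M. Cannon, Optimal power allocation in battery/supercapacitor electric vehicles using convex optimization, *IEEE Transactions on Vehicular Technology*, 69, 2020.

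[11] C. Daskalakis, I. Diakonikolas and M. Yannakakis, How good is the Chord algorithm?, arXiv:1309.7084.

[12] N. S. Bakhvalov, On the approximate calculation of multiple integrals, 1959; English translation in *Journal of Complexity*, 31, 2015.

[13] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[14] K. Jetter, J. Stöckler and J. D. Ward, Error estimates for scattered data interpolation on spheres, *Mathematics of Computation*, 68, 1999.

[15] K.-O. Widman, Hölder continuity of solutions of elliptic systems, *Manuscripta Mathematica*, 5, 1971.

[16] S. Na and M. Anitescu, Exponential decay in the sensitivity analysis of nonlinear dynamic programming, *SIAM Journal on Optimization*, 30, 2020.

[17] R. F. Hartl, S. P. Sethi and R. G. Vickson, A survey of the maximum principles for optimal control problems with state constraints, *SIAM Review*, 37, 1995.
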